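# When are generalized triangular systems input-to-state stabilizable by time-invariant dynamic feedback?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study autonomous systems in the generalized triangular form (GTF) that are affine in the disturbances and have a stabilizable linearization. The known global input-to-state stabilizers for this class are periodic in time. We determine when time dependence can be avoided by a dynamic feedback whose state lies in a Euclidean space and is included in the stability estimate. Such a feedback exists if and only if the steady states of the plant under constant disturbances satisfy a topological condition. It can then be chosen smooth, of order linear in the dimensions of the plant. For one input and disturbances of full rank, the condition is that the two halves of the equilibrium curve can be separated by a suitable wall. It fails for simple plants, for which no continuous time-invariant controller of any finite order replaces the periodic one. It always holds if the links are regular at the origin and the disturbance coefficients vanish there.

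## 1. INTRODUCTION

Backstepping treats each state of a triangular system as a control for the preceding equation. In the classical theory the links between consecutive equations are invertible [1, 2]. Singular links were treated under additional hypotheses in [3, 4]. The generalized triangular form asks only that the links be surjective. Such systems are globally controllable [5], and they are globally stabilizable by smooth feedback if the links are regular at the equilibrium [6]. Input-to-state stability (ISS) [7] with respect to external disturbances was achieved by Dashkovskiy and Pavlichkov [8], whose paper is our starting point. Later work covers interconnections, switching and dynamic uncertainties [9, 10].

The smooth stabilizers obtained for the general class depend periodically on time, even if the plant does not. In [8] this is motivated by a planar example with no static stabilizer. The example leaves open whether a clock is really needed, since dynamic feedback can succeed where static feedback fails [3]. The known obstructions do not decide the matter. For stabilization of a point, those of [11, 12, 13] are local and disappear when the linearization is stabilizable. The obstruction to global dynamic stabilization in [14] concerns non-contractible state spaces.

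We answer the question for autonomous GTF systems that are affine in the disturbances and have a stabilizable linearization. Our controllers have a Euclidean state, which takes part in the ISS estimate. We show that the steady states of the plant under constant disturbances carry an obstruction that survives every dynamic extension. Our main result is that there is no other obstruction. Thus a condition on equilibria alone decides whether all trajectories can be controlled under all bounded measurable disturbances. In particular, the clock can be removed for every autonomous plant satisfying the hypotheses of [8], where the disturbance coefficients vanish at the equilibrium. It cannot be removed from the planar example of [8] if the disturbances are additive.

The idea of the construction is to put a double integrator into the controller and to use its position as a clock wherever its velocity is nonzero. Where the velocity vanishes, the Lyapunov function is arranged so that the drift of the plant decreases it. The topological condition is what makes this arrangement possible.

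Several tools are classical. Necessity rests on degree theory, as in [11, 12], and on the Pontryagin–Thom construction. The oscillating corrections are a form of Gromov's convex integration [15]; fast oscillations in time were used for stabilization in [16, 17]. The passage from a Lyapunov function to a feedback follows Artstein [18].

## 2. PRELIMINARIES

Smooth means $C^\infty$. Partial gradients are written as subscripts, for example $W_\xi$. For a block vector $y=(y_1,\dots,y_r)$ we put $y_{\le i}=(y_1,\dots,y_i)$ and $y_{>i}=(y_{i+1},\dots,y_r)$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. A map is proper if preimages of compact sets are compact. The index of an isolated zero is its local Brouwer degree.

Manifolds are smooth, second countable and without boundary. They need not be compact or connected. A manifold is *stably parallelizable* if its tangent bundle becomes trivial after adding a trivial bundle. Examples are $\mathbb R^n$ and all regular level sets of maps between Euclidean spaces.

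Consider $\dot X=F(t,X,\delta)$, where $F$ is continuous and is either independent of $t$ or periodic in $t$.

**Definition 1.** The system is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for every $\delta(\cdot)\in L_\infty$ and every $t_0$, each maximal solution starting at $t_0$ exists on $[t_0,\infty)$ and satisfies
$$|X(t)|\le\beta(|X(t_0)|,t-t_0)+\gamma(\|\delta\|_\infty).$$

We use two known facts.

**Theorem 1.**

(i) [7, 19] *Let $W,\rho,\eta$ be continuous and positive definite, with $W,\rho$ proper and $W\in C^1$. If $\dot W\le-\eta$ whenever $|\delta|\le\rho$, then the system is ISS. In the periodic case $W,\rho,\eta$ may depend on $t$ with the same period.*

(ii) [20] *An asymptotically stable equilibrium of a continuous vector field in $\mathbb R^d$ has index $(-1)^d$.*

Neither statement needs uniqueness of solutions. The first is proved by comparison along each solution. For the second, a smooth Lyapunov function is supplied by [21].

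From differential topology [22] we use the following:

- Hopf's classification of maps of spheres by degree;
- the invariance of the mod 2 degree under proper homotopies;
- Whitney's proper embedding of an $n$-manifold in $\mathbb R^{2n+1}$, and tubular neighborhoods;
- the relative approximation and transversality theorems in the strong topology.

We also use that a stably trivial vector bundle of rank greater than $n$ over an $n$-manifold is trivial [23, Lemma 3.5].

## 3. MAIN RESULT

The plant is
$$\dot x_i=f_i(x_1,\dots,x_{i+1})+\Phi_i(x_1,\dots,x_i)\,\delta,\qquad i=1,\dots,k. \tag{1}$$
Here $x_i\in\mathbb R^{n_i}$, the state is $x=(x_1,\dots,x_k)\in\mathbb R^n$, the control is $u=x_{k+1}\in\mathbb R^m$, and $\delta\in\mathbb R^p$ is the disturbance. We abbreviate (1) as $\dot x=f(x,u)+\Phi(x)\delta$ and assume:

**A1:** $f$ and $\Phi$ are continuous, $f(0,0)=0$, and $f$ is $C^1$ near the origin.

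**A2:** For all $i$ and $x_{\le i}$, the range of $f_i(x_{\le i},\cdot)$ has convex hull $\mathbb R^{n_i}$.

**A3:** The pair $(f_x(0,0),f_u(0,0))$ is stabilizable.

For autonomous plants these assumptions are weaker than those of [8]. Surjective links satisfy A2, regular links at the origin give A3, and we do not require $\Phi(0)=0$.

With a clock, nothing more is needed. The next statement is a variant of the theorem of [8] (see also [9, 10]). A short proof is given at the end of Section 5.

**Proposition 1.** *Under A1–A3, for every $T>0$ there is a smooth $T$-periodic feedback $u(t,x)$, with $u(t,0)=0$, that makes (1) ISS.*

By a *time-invariant ISS stabilizer of order $N\ge0$* we mean a controller
$$u=\kappa(x,w),\qquad \dot w=\vartheta(x,w),\qquad w\in\mathbb R^N, \tag{2}$$
where $\kappa,\vartheta$ are continuous and vanish at the origin, and the closed loop with state $(x,w)$ is ISS.

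**Example 1.** Add disturbances to the example of [5, 6, 8]:
$$\dot x_1=x_2(x_1^2+x_2^2-1)+\delta_1,\qquad \dot x_2=u+\delta_2. \tag{3}$$
Suppose that (2) is an ISS stabilizer, and take constant $\delta=(\varepsilon,0)$ with $0\le\varepsilon\le1$. All closed-loop equilibria satisfy $|(x,w)|\le\gamma(\varepsilon)$. None has $|x|=1$, since this would force $\varepsilon=0$ and hence $x=0$. So the degree of the closed-loop field on $\{|x|<1,\ |w|<\gamma(1)+1\}$ does not depend on $\varepsilon$. For $\varepsilon=0$ it is $\pm1$ by Theorem 1. For $\varepsilon=1$ it is $0$, because $\dot x_1>0$ on this set. Hence (3) has no time-invariant ISS stabilizer of any order.

To describe the general obstruction, we introduce the closed sets of steady states
$$\mathcal E_D=\{(x,u):\ f(x,u)+\Phi(x)\delta=0\ \text{ for some }|\delta|\le D\},\qquad D\ge0 .$$
By A3 the derivative $Df(0)$ is onto. Thus $\mathcal E_0=f^{-1}(0)$ is an $m$-dimensional $C^1$ submanifold near the origin.

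**Definition 2.** A *transversal* of (1) is a smooth map $s:Z\to\mathbb R^n\times\mathbb R^m$ of a stably parallelizable $n$-manifold $Z$ such that:

**T1:** $s^{-1}(\mathcal E_D)$ is compact for every $D\ge0$.

**T2:** $s^{-1}(\mathcal E_0)$ is a single point $z_0$, $s(z_0)=0$, and the derivative of $f\circ s$ at $z_0$ is invertible.

For $\Phi=I$, condition T1 says that $f\circ s$ is proper. In that case any smooth right inverse of $f$ through the origin is a transversal. For $\Phi=0$, a small open disc transverse to $\mathcal E_0$ is always a transversal, so the obstruction is caused entirely by the disturbances.

**Theorem 2.** *Under A1–A3 the following are equivalent.*

(a) *System (1) has a time-invariant ISS stabilizer of some finite order.*

(b) *System (1) has a transversal.*

(c) *System (1) has a smooth time-invariant ISS stabilizer of order at most $8n+3m+6$ for which the undisturbed closed loop is locally exponentially stable.*

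For one input the condition becomes elementary. Near the origin $\mathcal E_0$ is then an arc, which the origin divides into two open half-arcs $\Gamma_+$ and $\Gamma_-$. We call a closed set $K\subset\mathbb R^{n+1}$ a *wall* if

- $K\cap\mathcal E_0=\{0\}$;
- $K\cap\mathcal E_D$ is bounded for every $D$;
- $\Gamma_+$ and $\Gamma_-$ lie in different components of $\mathbb R^{n+1}\setminus K$.

**Theorem 3.** *Assume A1–A3, $m=1$, and $\operatorname{rank}\Phi(x)=n$ for all $x$. Then (a)–(c) hold if and only if there is a wall. In that case the order in (c) can be taken to be $2n+3$.*

The autonomous plants of [8] always have a transversal.

**Corollary 1.** *Assume A1 and A2. Suppose that $\Phi(0)=0$ and that $\partial f_i/\partial x_{i+1}(0)$ has rank $n_i$ for every $i$. Then (c) holds with order $2n+3m+3$.*

For instance, replace $\delta_i$ by $x_i\delta_i$ in (3). A smooth time-invariant ISS stabilizer then exists, although no static $C^1$ feedback stabilizes even the undisturbed system globally [8].

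**Example 2.** For $\delta=0$, the plant $\dot x=u\cos u+\delta$ is globally asymptotically stabilized by $u=-\arctan x$. A wall would miss the line $u=\pi/2$, meet the line $u=0$ only at the origin, and meet the strip $\{0\le u\le\pi/2\}\subset\mathcal E_2$ in a bounded set. The boundary of a long rectangle in this strip would then join $\Gamma_+$ to $\Gamma_-$ outside the wall. So there is no time-invariant ISS stabilizer of any order.

**Example 3.** For $\dot x=x+u^3-3u+\delta$, the line $u=0$ is a wall. Hence there is a smooth time-invariant ISS stabilizer of order $5$. There is no static one. Indeed, $x+\kappa^3-3\kappa<0$ for $x>0$ and $\kappa(0)=0$ force $\kappa(x)>0$ for all $x>0$. Then $\kappa^3-3\kappa\ge-2$, which is a contradiction at $x=2$.

We do not claim that the orders above are minimal, and we do not characterize static stabilizability.

## 4. BACKSTEPPING DESIGN

Let $y=(y_1,\dots,y_r)\in\mathbb R^d$ and $G(y,\delta)=g(y)+\Psi(y)\delta$. Consider a system whose last block is directly actuated:
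$$\dot y_i=G_i(y,\delta)\quad(i<r),\qquad \dot y_r=G_r(y,\delta)+v. \tag{4}$$
We assume:

**A1':** $g$ and $\Psi$ are continuous, $g(0)=0$, and $Dg(0)$ exists and is Hurwitz.

**A2':** For all $i<r$, $y_{\le i}$, $D\ge0$, and $\pi=(\pi_1,\dots,\pi_i)$ with $\pi_i\ne0$,
$$\inf_{y_{>i}}\ \max_{|\delta|\le D}\ \langle\pi,G_{\le i}(y,\delta)\rangle=-\infty .$$

**A3':** $g(y)\ne0$ for $y\ne0$. For each $D$, the set of $y$ such that $G(y,\delta)=0$ for some $|\delta|\le D$ is bounded.

Assumption A3' concerns equilibria only. With $v=0$, system (4) may have cycles or finite escape times. Theorems 2 and 3 and Corollary 1 will be derived from the following statement.

**Theorem 4.** *Under A1'–A3' there are $\lambda>0$ and smooth maps $v(y,\xi,\nu)$ and $\mu(y,\xi,\nu)$, vanishing at the origin, such that (4) together with*
$$\dot\xi=\lambda\nu,\qquad\dot\nu=\mu(y,\xi,\nu),\qquad \xi,\nu\in\mathbb R^d,$$
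*is ISS, and is locally exponentially stable for $\delta=0$.*

To link (1) with (4), let $y=(x,u,w)\in\mathbb R^{n+m+N}$. For a continuous map $h:\mathbb R^{n+m+N}\to\mathbb R^{m+N}$ put
$$S_D(h)=\{y:\ (x,u)\in\mathcal E_D,\ h(y)=0\}.$$
These are the equilibria of (1), for constant $|\delta|\le D$, under the controller $(\dot u,\dot w)=h(y)$. We call $h$ *$N$-admissible* if every $S_D(h)$ is bounded, $S_0(h)=\{0\}$, and $(f,h)$ has index $\pm1$ at the origin.

**Lemma 1.** *Assume A1 and A3. If an $N$-admissible map exists, then there is a smooth one that has $0$ as a regular value and for which $D(f,h)(0)$ is Hurwitz.*

*Proof.* Put $\mathcal M=\mathcal E_0\times\mathbb R^N$. Choose $C^1$ coordinates $(\zeta,\tau)\in\mathbb R^n\times\mathbb R^{m+N}$ centered at the origin with $\zeta=f$. Locally $\mathcal M=\{\zeta=0\}$. The homotopy $(\zeta,h(t\zeta,\tau))$, $0\le t\le1$, shows that
$$\operatorname{ind}(f,h)=\pm\operatorname{ind}(h|_{\mathcal M}), \tag{5}$$
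where the sign depends only on the coordinates.

Adding integrators preserves stabilizability of a linear system. So there is a linear map $h_1$ for which $D(f,h_1)(0)$ is Hurwitz. By (5), both $h|_{\mathcal M}$ and $h_1|_{\mathcal M}$ have index $\pm1$. After changing the sign of one component of $h$ if necessary, these indices are equal.

Take a small annulus $\{\zeta=0,\ \epsilon\le|\tau|\le2\epsilon\}$. By Hopf's theorem there is a zero-free continuous map on it that equals $h_1$ on the inner sphere and $h$ on the outer sphere. (If $m+N=1$, the signs of $h$ and $h_1$ agree on each side, and we interpolate.) Extend this map to $\mathcal M$ by $h_1$ inside the annulus and by $h$ outside. Define it to be $h_1$ on a sufficiently small closed ball $B$ about the origin, and $h$ outside a sufficiently large ball. Tietze's theorem extends it to a map $h_2$ on the whole space. This map is $N$-admissible, since it differs from $h$ only on a bounded set and has no nonzero zeros on $\mathcal M$.

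Choose $R_j\to\infty$ with $S_j(h_2)\subset\{|y|<R_j\}$. The set
$$\mathcal F=\big(\mathcal M\setminus\operatorname{int}\tfrac12B\big)\ \cup\ \bigcup_{j\ge1}\{y\in\mathcal E_j\times\mathbb R^N:\ |y|\ge R_j\}$$
is closed, because the union is locally finite. The map $h_2$ has no zeros on $\mathcal F$, and this property is open in the strong $C^0$ topology. On $B$, the map $h_2=h_1$ is a smooth submersion. Relative approximation and transversality therefore give a smooth map that equals $h_1$ on $\frac12B$, has no zeros on $\mathcal F$, and has $0$ as a regular value. It has all the required properties. $\square$

**Lemma 2.** *Assume A1–A3. If an $N$-admissible map exists, then there is a stabilizer as in (c), of order $2n+3m+3N$.*

*Proof.* Take $h$ from Lemma 1. Let $r=k+1$, $y_i=x_i$ for $i\le k$, $y_r=(u,w)$, and $G=(f+\Phi\delta,\ h)$. Assumptions A1' and A3' hold by the choice of $h$.

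The only term of $\langle\pi,G_{\le i}\rangle$ that depends on $y_{>i}$ is $\langle\pi_i,f_i(x_{\le i},x_{i+1})\rangle$. By A2 it is unbounded below, which gives A2'. Theorem 4 now yields the controller
$$(\dot u,\dot w)=h+v,\qquad \dot\xi=\lambda\nu,\qquad\dot\nu=\mu .$$
Its order is $m+N+2(n+m+N)$. $\square$

**Proof of Theorem 2.** The implication (c)$\Rightarrow$(a) is trivial.

(a)$\Rightarrow$(b). Given (2), put $h=(u-\kappa(x,w),\ \vartheta(x,w))$. The ISS estimate for constant solutions shows that $|(x,w)|\le\gamma(D)$ on $S_D(h)$. Hence these sets are bounded and $S_0(h)=\{0\}$.

Change variables by the homeomorphism $u'=u-\kappa(x,w)$, and use the homotopy $(f(x,\kappa+tu'),u',\vartheta)$. This shows that the index of $(f,h)$ equals, up to sign, that of the undisturbed closed-loop field. By Theorem 1(ii), $h$ is $N$-admissible.

Replace $h$ by the map from Lemma 1. Then $Z=h^{-1}(0)$ is a stably parallelizable $n$-manifold. Let $s:Z\to\mathbb R^{n+m}$ be the projection. The sets $s^{-1}(\mathcal E_D)=S_D(h)$ are compact. Since $D(f,h)(0)$ is invertible, T2 holds as well.

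(b)$\Rightarrow$(c). Take a proper embedding $\iota:Z\to\mathbb R^{2n+1}$ with $\iota(z_0)=0$. Then $(s,\iota)$ embeds $Z$ as a closed subset $Z'$ of $\mathbb R^{n+m}\times\mathbb R^{2n+1}$. Its normal bundle is stably trivial and has rank $m+2n+1>n$, so it is trivial.

Hence $Z'$ has a tubular neighborhood with a normal coordinate $\tau\in\mathbb R^{m+2n+1}$. Let $\phi$ be a smooth function that is supported in this neighborhood and equals $1$ near $Z'$. With one more variable $w'\in\mathbb R$, define
$$h=(\phi\,\tau,\ \ \phi\,w'+1-\phi).$$
Its zero set is exactly $Z'\times\{0\}$, and near this set $h=(\tau,w')$. By T1 the sets $S_D(h)$ are compact. By T2, $S_0(h)=\{0\}$ and $D(f,h)(0)$ is invertible. So $h$ is $(2n+2)$-admissible, and Lemma 2 gives (c). $\square$

**Proof of Theorem 3.** Let $K$ be a wall. Put $h=\operatorname{dist}(\cdot,K)$ on the component of $\mathbb R^{n+1}\setminus K$ containing $\Gamma_+$, and $h=-\operatorname{dist}(\cdot,K)$ elsewhere. This function is continuous, vanishes exactly on $K$, and has opposite signs on $\Gamma_+$ and $\Gamma_-$. By (5) it is $0$-admissible. Lemma 2 gives (c) with order $2n+3$.

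Conversely, let $s$ be a transversal. By the rank assumption, every compact subset of $\mathbb R^{n+1}$ lies in some $\mathcal E_D$. So $s$ is proper and $K=s(Z)$ is closed. By T1 and T2, $K$ has the first two properties of a wall.

Suppose the third fails. Then there is a loop $\ell:S^1\to\mathbb R^{n+1}$ that passes once through the origin along $\mathcal E_0$, with nonzero velocity, and otherwise avoids $K$. The proper map
$$Z\times S^1\to\mathbb R^{n+1},\qquad (z,\theta)\mapsto s(z)-\ell(\theta),$$
has exactly one zero. By T2 this zero is nondegenerate, so the mod 2 degree is $1$. Contracting $\ell$ linearly to a point outside $K$ gives a proper homotopy to a map without zeros. This is a contradiction. $\square$

**Proof of Corollary 1.** The rank conditions make the linearization controllable, so A3 holds. Let $\Lambda_{i+1}$ be a complement to the kernel of $\partial f_i/\partial x_{i+1}(0)$. The subspace $\Lambda=\{0\}\times\Lambda_2\times\dots\times\Lambda_{k+1}$ has dimension $n$, and $Df(0)$ is injective on it. By the inverse function theorem there is a ball $B\subset\mathbb R^{n+m}$ about the origin such that, for points of $\Lambda\cap B$, the equality $f_i(0,\dots,0,x_{i+1})=0$ implies $x_{i+1}=0$.

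Let $(x,u)\in\Lambda\cap B\cap\mathcal E_D$. Then $x_1=0$. If $x_{\le i}=0$, then $\Phi_i=0$, and the $i$-th steady-state equation gives $x_{i+1}=0$. Thus $\Lambda\cap B\cap\mathcal E_D=\{0\}$ for every $D$.

Take a linear map $\Pi:\mathbb R^{n+m}\to\mathbb R^m$ with kernel $\Lambda$, and a cutoff $\phi$ that is supported in $B$ and equals $1$ near the origin. Then $h=(\Pi(x,u),\ \phi w+1-\phi)$ is $1$-admissible, and Lemma 2 applies. $\square$

## 5. PROOF OF THEOREM 4

We start with two lemmas. The first chooses a gain.

**Lemma 3.** *Let $L$ and $Q\ge0$ be continuous functions on a Euclidean space, and let $F$ be a closed subset. Suppose that $L<0$ at every nonzero point of $F$ where $Q=0$. Suppose also that $L-M_0Q<0$ on a punctured neighborhood of the origin, for some constant $M_0\ge0$. Then there is a smooth function $M\ge M_0$ such that $L-MQ<0$ on $F\setminus\{0\}$ and on that punctured neighborhood.*

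*Proof.* Each nonzero point of $F$ has a neighborhood on which some constant $M\ge0$ works. Use $M_0$ near the origin and $0$ off $F$. Glue these constants by a smooth partition of unity, and add $M_0$. $\square$

The second lemma uses a moving coordinate $\xi$ as a clock. Let $\mathcal X$ be the space of points $z=(\xi,\zeta)$, where $\zeta$ ranges over a Euclidean space and $\xi$ over a Euclidean space or over $\mathbb R/T\mathbb Z$. Let $c(z)$ be a smooth vector function with as many components as $\xi$. Let $\mathcal H(z,\pi,b)$ be continuous, where $\pi$ has as many components as $\zeta$, and $b$ ranges over a Euclidean space. Write $\pi_*$ for a fixed group of components of $\pi$, and assume that
$$\inf_b\mathcal H(z,\pi,b)=-\infty\quad\text{whenever }\pi_*\ne0. \tag{6}$$
For smooth $U(z)$ and $\alpha(z)$ put
$$\mathcal L[U,\alpha]=\langle U_\xi,c\rangle+\mathcal H(z,U_\zeta,\alpha).$$

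**Lemma 4.** *Let $O\subset\mathcal X$ be an open set on which $c\ne0$ and $(U_\zeta)_*\ne0$. Suppose that $\mathcal B=\{z\in O:\mathcal L[U,\alpha]\ge0\}$ is closed in $\mathcal X$. Then, for every continuous $\varepsilon:O\to(0,\infty)$, there are smooth $U',\alpha'$ such that*
$$|U'-U|\le\varepsilon\quad\text{and}\quad\mathcal L[U',\alpha']<0\quad\text{on }O,$$
*and $(U',\alpha')=(U,\alpha)$ outside a subset of $O$ that is closed in $\mathcal X$.*

*Proof.* Since $\mathcal B$ is closed, there are closed balls $B_l\subset\operatorname{int}B_l'$ with $B'_l\subset O$, $l=1,2,\dots$, such that:

- the interiors of the $B_l$ cover $\mathcal B$;
- the family $\{B_l'\}$ is locally finite in $\mathcal X$;
- on each $B_l'$, some component of $c$ has no zeros.

We modify $(U,\alpha)$ successively. Step $l$ changes the pair only inside $B_l'$, and changes $U$ by at most $2^{-l}\varepsilon$. After step $l$ we require
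$$(U_\zeta)_*\ne0\ \text{ on }O,\qquad \mathcal L[U,\alpha]<0\ \text{ on }O\setminus\bigcup_{l'>l}\operatorname{int}B_{l'}. \tag{7}$$
This holds for $l=0$. By local finiteness the process stabilizes near every point, and its limit proves the lemma.

Consider step $l$, and write $(U,\alpha)$ for the current pair. We must achieve $\mathcal L<0$ on the compact set $S=B_l'\setminus\bigcup_{l'>l}\operatorname{int}B_{l'}$. By (7) for $l-1$, it already holds on $S\setminus B_l$. Put
$$\ell(z,b)=\langle U_\xi,c\rangle+\mathcal H(z,U_\zeta,b).$$

By (6) and compactness of $B_l$, there are constants $b_1,\dots,b_a$ and smooth functions $\chi_1,\dots,\chi_a\ge0$ with the following properties. They are supported in $\operatorname{int}B_l'$, their sum is at most $1$ and equals $1$ on $B_l$, and
$$\ell(z,b_q)<\min\{0,\ \ell(z,\alpha(z))\}\quad\text{on }\operatorname{supp}\chi_q .$$
Consequently the function
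$$\ell_0(z)=\Big(1-\sum_q\chi_q\Big)\ell(z,\alpha(z))+\sum_q\chi_q\,\ell(z,b_q)$$
is negative on $S$. Fix $\eta>0$ with $\ell_0\le-3\eta$ on $S$.

Next we realize this convex combination by a smooth loop. Let $t_0=0$ and $t_q=\chi_1+\dots+\chi_q$. Let $\varphi\ge0$ be a smooth $1$-periodic function with mean $1$, supported within distance $\epsilon$ of the integers. Define
$$\hat\alpha(z,\theta)=\alpha(z)+\sum_q\big(b_q-\alpha(z)\big)\int_{t_{q-1}(z)}^{t_q(z)}\varphi(\theta-t)\,dt .$$
This is a convex combination of $\alpha(z),b_1,\dots,b_a$, and it equals $\alpha(z)$ where all $\chi_q$ vanish. Apart from a set of $\theta\in[0,1]$ of measure at most $2(a+1)\epsilon$, it equals $b_q$ for $t_{q-1}<\theta<t_q$ and $\alpha(z)$ for $\theta>t_a$. So for small $\epsilon$,
$$\bar\ell(z):=\int_0^1\ell(z,\hat\alpha(z,\theta))\,d\theta\le-2\eta\quad\text{on }S .$$

The continuous function $\ell(z,\hat\alpha(z,\theta))-\bar\ell(z)$ has mean zero in $\theta$. It vanishes for $z$ outside a compact subset of $\operatorname{int}B'_l$. By convolution, approximate it uniformly within $\eta$ by a smooth function $\psi(z,\theta)$ that is $1$-periodic in $\theta$ and has the same two properties. Choose $j$ with $c_j\ne0$ on $B'_l$, and put
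$$\Xi(z,\theta)=-\frac1{c_j(z)}\int_0^\theta\psi(z,t)\,dt,$$
extended by zero outside $B'_l$. This function is smooth and $1$-periodic in $\theta$. Define
$$U^\omega=U+\omega^{-1}\,\Xi(z,\omega\xi_j),\qquad \alpha^\omega=\hat\alpha(z,\omega\xi_j),$$
where $\omega T$ is an integer if $\xi\in\mathbb R/T\mathbb Z$.

As $\omega\to\infty$, we have uniformly
$$U^\omega-U\to0,\qquad U^\omega_\zeta-U_\zeta\to0,\qquad \langle U^\omega_\xi-U_\xi,c\rangle+\psi(z,\omega\xi_j)\to0 .$$
On $B'_l$ the values of $\alpha^\omega$ stay in a fixed compact set. Hence, uniformly on $S$,
$$\mathcal L[U^\omega,\alpha^\omega]=\ell(z,\hat\alpha(z,\omega\xi_j))-\psi(z,\omega\xi_j)+o(1)\le-\eta+o(1).$$
For large $\omega$, the pair $(U^\omega,\alpha^\omega)$ satisfies (7) and $|U^\omega-U|\le2^{-l}\varepsilon$. $\square$

We now prove Theorem 4. Write $X=(y,\xi,\nu)$ and $A=Dg(0)$.

**Step 1. Coordinates and a field of rotations.** Choose $H>0$ with $HA+A^TH<0$. Write $H=\Theta^T\Theta$ with $\Theta$ lower triangular. The change $y\mapsto\Theta y$, together with an invertible linear change of $v$, preserves the form (4), A1' and A3'. It also preserves A2'. Indeed, it permutes the affine subspaces $\{y_{\le i}=\text{const}\}$, and it changes the last block of $\pi$ by the invertible matrix $\Theta_{ii}^T$. We may therefore assume
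$$\langle y,Ay\rangle<0\quad\text{for }y\ne0. \tag{8}$$

Let $\sigma_0(t)=\inf\{|\delta|:\ G(y,\delta)=0\text{ for some }|y|\ge t\}$, with $\inf\emptyset=\infty$. This function is nondecreasing. By A3' it tends to infinity, and by A3' and compactness it is positive for $t>0$. Choose $\sigma\in\mathcal K_\infty$ with $\sigma(t)<\min\{\sigma_0(t),t^2\}$ for $t>0$.

For $y\ne0$, the compact convex set $\{G(y,\delta):|\delta|\le\sigma(|y|)\}$ does not contain $0$. So there are vectors $P$ with
$$\langle P,G(y,\delta)\rangle<0\quad\text{for all }|\delta|\le\sigma(|y|). \tag{9}$$
Condition (9) is convex in $P$ and open in $y$. By (8), the vector $P=y$ satisfies it for small $y\ne0$. A partition of unity gives a smooth map $P(y)$ that satisfies (9) for all $y\ne0$ and equals $y$ near the origin.

For $|\theta|=1$ and $t>0$ put $q(t,\theta)=P(3t\theta)/|P(3t\theta)|$. For small $t$ we have $q=\theta$. Define $R(t\theta)$ by
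$$\partial_tR=\big(q_t\,q^T-q\,q_t^T\big)R,\qquad R=I\ \text{ for small }t .$$
The coefficient matrix is skew-symmetric and maps $q$ to $q_t$. So $R$ is orthogonal and $R(t\theta)\theta=q(t,\theta)$. We have obtained a smooth map $R:\mathbb R^d\to SO(d)$, equal to $I$ near the origin, such that
$$\langle R(\xi)\xi,\ G(3\xi,\delta)\rangle<0\quad\text{for }\xi\ne0,\ |\delta|\le\sigma(3|\xi|). \tag{10}$$

**Step 2. The initial Lyapunov function.** Put $V(\xi,\nu)=\frac12|\xi|^2+\frac12|\xi+\nu|^2$. To smooth functions $a(X)\in\mathbb R^d$ and $C(X)\in\mathbb R$ we associate
$$e=y-a,\qquad W=V+\tfrac12|e|^2+C,\qquad \rho=\sigma\big(|(e,\xi,\nu)|\big),$$
$$L=\lambda\langle W_\xi,\nu\rangle+\max_{|\delta|\le\rho}\langle W_y,G(y,\delta)\rangle .$$
Thus $L$ bounds the derivative of $W$ when $v=0$, $\mu=0$ and $|\delta|\le\rho$. We begin with
$$a^0=3\xi+R(\xi)(\nu-\xi),\qquad C^0=0 .$$
For this pair, $W_y=e$ and $W_\nu=\xi+\nu-R^Te$.

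If $\nu=0$ and $W_\nu=0$, then $e=R(\xi)\xi$, $y=3\xi$ and $\rho=\sigma(\sqrt2|\xi|)$. So (10) gives
$$L<0\quad\text{whenever }X\ne0,\ \nu=0,\ W_\nu=0. \tag{11}$$

If $e=0$ and $W_\nu=0$, then $\nu=-\xi$ and $W_\xi=\xi$. Hence
$$L=-\lambda|\xi|^2<0\quad\text{whenever }X\ne0,\ e=0,\ W_\nu=0. \tag{12}$$

Near the origin $e=y-2\xi-\nu$ and $\rho=O(|X|^2)$. There $L$ equals the quadratic form $\langle e,Ay\rangle+\lambda\langle W_\xi,\nu\rangle$ up to $o(|X|^2)$. The subspace $W_\nu=0$ is parametrized by $(e,\nu)$, and on it $\xi=e-\nu$, $y=3e-\nu$ and $W_\xi=-\nu$. The form restricts to
$$3\langle e,Ae\rangle-\langle e,A\nu\rangle-\lambda|\nu|^2 .$$
By (8) we can fix $\lambda$ so large that this restriction is negative definite. Then there are constants $M_0,c_0>0$ such that
$$L-M_0|W_\nu|^2\le-c_0|X|^2\quad\text{near the origin}. \tag{13}$$

**Step 3. Induction over the blocks.** We claim that for each $i=0,\dots,r-1$ there is a smooth pair $(a,C)$ with the following properties.

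**C1:** $a$ and $C$ depend only on $(\xi,\nu,y_{\le i})$. Each block $a_j$ is independent of $y_j,\dots,y_r$.

**C2:** $|C|\le\frac{i}{2r}V$, and $(a,C)=(a^0,0)$ on a neighborhood of $\{\nu=0\}$.

**C3:** $L<0$ whenever $X\ne0$, $W_\nu=0$ and $e_{>i}=0$.

By C2, every such pair also satisfies (11) and (13). For $i=0$ the claim follows from (12).

Suppose that $(a,C)$ satisfies C1–C3 for $i-1$. Put $z=(\xi,\nu,y_{\le i})$ and
$$U(z)=V+\tfrac12|e_{\le i}|^2+C,\qquad\alpha(z)=a_{>i},\qquad\hat\rho(z)=\sigma\big(|(e_{\le i},\xi,\nu)|\big).$$
Then $W=U+\frac12|y_{>i}-\alpha|^2$, and $U_{y_i}=e_i$ by C1. On the graph $y_{>i}=\alpha(z)$ we have $\nabla W=(\nabla U,0)$ and $\rho=\hat\rho$. So on this graph $L$ equals
$$\hat L(z)=\lambda\langle U_\xi,\nu\rangle+\max_{|\delta|\le\hat\rho(z)}\big\langle U_{y_{\le i}},\ G_{\le i}(y_{\le i},\alpha(z),\delta)\big\rangle. \tag{14}$$

Let $O=\{z:\nu\ne0,\ e_i\ne0\}$. Take $z\notin O$ with $z\ne0$ and $U_\nu=0$. If $\nu=0$, then $\hat L(z)<0$ by (11). If $e_i=0$, then $\hat L(z)<0$ by C3 for $i-1$. Since $\alpha(0)=0$, inequality (13) applies on the graph for small $z$. Lemma 3 therefore gives a smooth $M(z)\ge0$ such that
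$$\hat L-M|U_\nu|^2<0\quad\text{for all }z\ne0\text{ that lie outside }O\text{ or near }0. \tag{15}$$

We apply Lemma 4 with $\zeta=(\nu,y_{\le i})$, $c=\lambda\nu$, $\pi_*=\pi_{y_i}$, $\varepsilon=V/(2r)$ and
$$\mathcal H(z,\pi,b)=\max_{|\delta|\le\hat\rho(z)}\big\langle\pi_{y_{\le i}},\ G_{\le i}(y_{\le i},b,\delta)\big\rangle-M(z)|\pi_\nu|^2 .$$
Condition (6) is A2', and $\mathcal L[U,\alpha]=\hat L-M|U_\nu|^2$. By (15), the set $\mathcal B$ equals $\{z\ne0:\mathcal L[U,\alpha]\ge0\}$ and is closed. We obtain $(U',\alpha')$ with
$$\mathcal L[U',\alpha']<0\quad\text{for all }z\ne0. \tag{16}$$
On $O$ this is the conclusion of Lemma 4. Outside $O$ it follows from (15), because the pair is unchanged near such points.

Define the new pair by
$$a'_{\le i}=a_{\le i},\qquad a'_{>i}=\alpha',\qquad C'=C+U'-U .$$
It satisfies C1 and C2 for $i$. Its Lyapunov function is $W'=U'+\frac12|y_{>i}-\alpha'|^2$. The errors $e_{\le i}$, and hence $\hat\rho$, have not changed. So on the set $e'_{>i}=0$ the new function $L$ is given by (14) with $U',\alpha'$, and $W'_\nu=U'_\nu$. On this set $X\ne0$ implies $z\ne0$, because $\alpha'(0)=0$. Thus (16) gives C3 for $i$.

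**Step 4. The feedback.** Take the pair for $i=r-1$. Then $W_{y_r}=e_r$. By C1, the map $X\mapsto(e,\xi,\nu)$ is a triangular diffeomorphism of $\mathbb R^{3d}$ that fixes the origin. Since $|C|\le V/2$, both $W$ and $\rho$ are positive definite and proper.

By C3, (13) and Lemma 3, there is a smooth $M\ge M_0$ such that
$$\eta:=M\big(|W_\nu|^2+|e_r|^2\big)-L>0\quad\text{for }X\ne0 .$$
Set $v=-Me_r$ and $\mu=-MW_\nu$. These maps are smooth and vanish at the origin. Along the closed loop, $\dot W\le-\eta$ whenever $|\delta|\le\rho$. By Theorem 1(i) the closed loop is ISS.

Near the origin $W$ is a positive definite quadratic form, and $\eta\ge c_0|X|^2$ by (13). This gives local exponential stability for $\delta=0$. Theorem 4 is proved, and with it Theorems 2 and 3 and Corollary 1. $\square$

**Proof of Proposition 1.** Choose a linear feedback $u=Jx$ that stabilizes the linearization. As in Step 1, a lower triangular change of coordinates makes the closed-loop matrix satisfy (8). This change preserves the form (1) and A2.

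We use Lemma 4 for $i=1,\dots,k$, with $\xi=t\in\mathbb R/T\mathbb Z$, $c=1$, $\zeta=x_{\le i}$ and $\pi_*=\pi_i$. Start from $U_0=0$ and $\alpha_0=0$. At stage $i$ put
$$e_i=x_i-\alpha_{i-1},\qquad U=U_{i-1}+\tfrac12|e_i|^2,\qquad \mathcal H=\max_{|\delta|\le|e_{\le i}|^2}\big\langle\pi,\ f_{\le i}(x_{\le i},b)+\Phi_{\le i}\delta\big\rangle .$$
Take $\alpha=0$ if $i<k$, and $\alpha=Jx$ if $i=k$.

Near $x_{\le i}=0$ we have $U=\frac12|x_{\le i}|^2$. So (8), applied to the vector $(x_{\le i},0)$, gives $\mathcal L[U,\alpha]<0$ for small $x_{\le i}\ne0$. Where $e_i=0$ and $x_{\le i}\ne0$, the same inequality follows from the preceding stage.

Lemma 4 with $O=\{e_i\ne0\}$ and $\varepsilon=\frac14|e_i|^2$ now gives $(U_i,\alpha_i)$. This pair equals $(U,\alpha)$ near $x_{\le i}=0$ and satisfies $\mathcal L[U_i,\alpha_i]<0$ for $x_{\le i}\ne0$.

At the end, $\frac14|e|^2\le U_k\le\frac34|e|^2$, and $x\mapsto e$ is a $T$-periodic triangular diffeomorphism that fixes the origin. Theorem 1(i), with $W=U_k$ and $\rho=|e|^2$, shows that $u=\alpha_k(t,x)$ makes (1) ISS. $\square$
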